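\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}{\textsf{DOG}}
\newcommand{\expthree}{\textsf{EXP3}}
\newcommand{\coin}{\mathsf{coin}}
\newcommand{\solopt}{\calA^{\mathsf{OPT}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\myParagraph}[1]{\textbf{#1.}}

\title{The Approximation Guarantee of Distributed Online Greedy:
A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
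\maketitle

\begin{abstract}
We give a short, self-contained proof of the approximation guarantee of
Distributed Online Greedy (\alg), the algorithm of Xu and Tzoumas for
multi-agent submodular maximization with delayed bandit feedback. The
original proof combines a seven-step submodular estimate with an imported
regret theorem for delayed exponential weights. The standard proofs of that
theorem either control the drift of the sampling distribution, or introduce
a look-ahead learner and compute correlations between time steps. We
instead divide the up-to-date weights by the outdated total weight. The
resulting vector lies below the sampling distribution, so the undelayed
analysis applies to it, and the mass it lacks is bounded by a telescoping
sum. For the submodular estimate, we subtract a modular function, which
reduces the curvature argument to the basic submodular inequality. The full
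theorem follows, with an explicit error term.
\end{abstract}

\section{Introduction}\label{sec:intro}

A team of sensors or robots that gathers information must keep choosing
actions whose benefits overlap. With $\calN$ the team, $\calV_i$ the actions
open to agent $i$, and $f_t$ the utility at step $t$, the team faces the
problem
\begin{equation}\label{eq:intro}
\max_{a_{i,t}\in\calV_i,\ \forall i\in\calN}\ \sum_{t=1}^T
f_t(\{a_{i,t}\}_{i\in\calN}),
\end{equation}
where the overlap makes $f_t$ submodular. Xu and Tzoumas~\cite{xu2026dog}
study~\eqref{eq:intro} when $f_t$ is not known in advance and the agents
hear of each other's actions late, or never. Their main
theorem~\cite[Theorem~1]{xu2026dog} says that \alg\ asymptotically earns a
$1/(1+\kappa_f)$ fraction of the value of the best fixed joint action, less
a penalty for the missing communication. Here $\kappa_f$ is the curvature.

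This paper concerns the proof of that theorem, which draws on two lines of
work.

\paragraph{From individual regret to team performance}
Vetta~\cite{vetta2002} bounded the inefficiency of equilibria in games with
submodular welfare. Such bounds extend to no-regret play by summing a
one-step inequality over time~\cite{blum2008,roughgarden2015}. The proof
in~\cite{xu2026dog} has this form, and so does ours. It uses
curvature~\cite{conforti1984} and the centralization of
information~\cite{xu2025rag} in a chain of seven steps. Later papers treat
heterogeneous delays~\cite{sharma2026async} and reward
predictions~\cite{sharma2026optimistic}, the latter by following the same
proof.

\paragraph{Individual regret under delays}
Each \alg\ agent runs \expthree~\cite{auer2002} with delayed feedback. For
modular $f_t$ the main theorem is itself a regret bound for this learner, so
a complete proof must include one. With $K$ actions and delay $d$, the rate
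$\sqrt{(K+d)T\ln K}$ is due to Cesa-Bianchi et al.~\cite{cesa2016}. The
proof in~\cite{xu2026dog} imports the version of Thune et
al.~\cite{thune2019}, which rests on a potential lemma and two lemmas on the
drift of the sampling distribution. The simplest earlier analysis we know is
that of Gy\"orgy and Joulani~\cite{gyorgy2021}. It compares the agent with
an imaginary look-ahead learner, bounds that learner's regret by a cited
theorem, and then estimates products of loss estimates from different time
steps.

In these analyses most of the effort goes into the delay. We therefore ask:
\textit{Can the guarantee of \alg\ be proved with no more than the tools of
the undelayed, curvature-free case?}

\myParagraph{Contributions}
We show that it can. The proof, given in full in the Appendix, invokes no
outside result and has two parts.

\setcounter{paragraph}{0}
\paragraph{The delay telescopes}
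Dividing the up-to-date weights by the outdated total weight gives a vector
$q_t$ that is entrywise at most the sampling distribution $p_t$. The usual
one-step \expthree\ estimate therefore holds for $q_t$. Passing from $q_t$
to $p_t$ costs at most the mass that $q_t$ lacks. That mass is at most the
growth of the usual \expthree\ potential over the last $d$ steps, so its sum
telescopes (Lemma~\ref{lem:regret}).

\paragraph{The curvature cancels}
The gap between the value of a joint action and the sum of its local rewards
does not change when a modular function is subtracted from $f_t$. We
subtract the modular part identified by Iyer, Jegelka, and
Bilmes~\cite{iyer2013} and apply the basic submodular inequality to the
remainder. The one resulting inequality yields both factors,
$1/(1+\kappa_f)$ and $1-\kappa_f$ (Lemma~\ref{lem:step}).

\section{Distributed Submodular Maximization with Delayed Communication}
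\label{sec:problem}

We recall the setting of~\cite{xu2026dog}, with the following notation:
\begin{itemize}
\item $\calN=\{1,\dots,n\}$ and $[T]=\{1,\dots,T\}$;
\item $\calV$ is the disjoint union of the finite, nonempty sets $\calV_i$,
so every action belongs to exactly one agent;
\item a \emph{joint action} is a set with one action from each $\calV_i$;
\item $f(v\mid\calS)\triangleq f(\calS\cup\{v\})-f(\calS)$ and
$f(v)\triangleq f(\{v\})$.
\end{itemize}

\myParagraph{Communication neighborhood}
Agent $i$ hears, directly or through relays, from the agents in
$\calN_i\subseteq\calN\setminus\{i\}$. Its non-neighbors form
$\calN_i^c\triangleq\calN\setminus(\calN_i\cup\{i\})$. The sets $\calN_i$
are arbitrary. The network is \emph{fully centralized} if every $\calN_i^c$
is empty, and \emph{fully decentralized} if every $\calN_i$ is empty.

\myParagraph{Communication delay}
The step-$t$ actions of $\calN_i$ have all reached agent $i$ at the end of
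step $t+d_i$, where $d_i\ge0$ is an integer.

\begin{definition}[Normalized, Non-Decreasing, Submodular]\label{def:sub}
A function $f\colon2^{\calV}\to\mathbb{R}$ has these three properties if
$f(\emptyset)=0$ and $f(v\mid\calA)\ge f(v\mid\calB)\ge0$ for all
$\calA\subseteq\calB\subseteq\calV$ and $v\in\calV$.
\end{definition}

\begin{definition}[2nd-order Submodular~\cite{foldes2005}]\label{def:second}
A function $f$ is \emph{2nd-order submodular} if, for all disjoint
$\calA,\calB,\calC\subseteq\calV$ and all $v\in\calV$,
\begin{multline*}
f(v\mid\calC)-f(v\mid\calA\cup\calC)\\
\ge f(v\mid\calB\cup\calC)-f(v\mid\calA\cup\calB\cup\calC).
\end{multline*}
\end{definition}

\begin{problem}[Online Coordination under Delays~\cite{xu2026dog}]
\label{pr:main}
The functions $f_1,\dots,f_T$ are fixed in advance and satisfy
Definitions~\ref{def:sub} and~\ref{def:second}. At step $t$ the agents
simultaneously choose a joint action $\calA_t=\{a_{i,t}\}_{i\in\calN}$,
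aiming at~\eqref{eq:intro}. Only at the end of step $t+d_i$ can agent $i$
evaluate $f_t$, and only on subsets of $\{a_{j,t}\}_{j\in\calN_i\cup\{i\}}$.
\end{problem}

The benchmark $\solopt$ is a joint action $\calA$ that maximizes
$\sum_{t=1}^T f_t(\calA)$.

\section{Distributed Online Greedy (\alg)}\label{sec:algorithm}

We describe the feedback of one agent and then its sampling rule. The
algorithm is that of~\cite[Algorithm~1]{xu2026dog}, unchanged.

\subsection{Rewards, Losses, and Estimates}

Agent $i$'s reward for $a\in\calV_i$ at step $t$ is
\[
r_{i,t}(a)\triangleq f_t(a\mid\{a_{j,t}\}_{j\in\calN_i}).
\]
\alg\ normalizes rewards to $[0,1]$, and we measure $f_t$ in units in which
they already lie there.\footnote{In other units, agent $i$ divides its
rewards by a fixed upper bound $B_i$. Its term in~\eqref{eq:R} is then
multiplied by $B_i$, and nothing else changes.} Fix $i$, and let $p_t$ be
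the distribution from which it draws $a_{i,t}$. Its losses and loss
estimates are
\[
\ell_t(a)\triangleq1-r_{i,t}(a),\qquad
\hat\ell_t(a)\triangleq\frac{\mathbf 1(a_{i,t}=a)}{p_t(a)}\,\ell_t(a).
\]

\subsection{\alg\ Sampling Rule}

Agent $i$ sets $\eta_i=\sqrt{\ln|\calV_i|/[(|\calV_i|+d_i)T]}$ and gives
each of its actions weight one. Step $t$ then has two stages:
\begin{itemize}
\item The agent draws $a_{i,t}$ in proportion to the weights, using fresh
private randomness, and broadcasts it.
\item If $t>d_i$, it multiplies the weight of each action $a$ by
$\exp(\eta_i[1-\hat\ell_{t-d_i}(a)])$.
\end{itemize}
The factor $e^{\eta_i}$ is common to all actions and has no effect. So if we
put
\[
w_t(a)\triangleq\exp\Big(-\eta_i\sum_{s=1}^{t}\hat\ell_s(a)\Big),\qquad
W_t\triangleq\sum_{a\in\calV_i}w_t(a),
\]
with $w_t\equiv1$ for $t\le0$, the rule is
\begin{equation}\label{eq:rule}
p_t=w_{t-d_i-1}\,/\,W_{t-d_i-1}.
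\end{equation}

\section{Approximation Guarantees}\label{sec:bound}

We state the guarantee after defining the two quantities that enter it.

\begin{definition}[Centralization of Information~\cite{xu2025rag}]
The overlap of agent $i$'s action with those of its non-neighbors is
\[
\coin_{f_t,i}(\calN_i)\triangleq
f_t(a_{i,t})-f_t(a_{i,t}\mid\{a_{j,t}\}_{j\in\calN_i^c}).
\]
\end{definition}

\begin{definition}[Curvature~\cite{conforti1984}]
Let
\[
\kappa_{f_t}\triangleq1-\min_{v:\,f_t(v)>0}
\frac{f_t(v\mid\calV\setminus\{v\})}{f_t(v)},
\]
with $\kappa_{f_t}=0$ if $f_t\equiv0$, and let
$\kappa_f\triangleq\max_{t\in[T]}\kappa_{f_t}$.
\end{definition}

By Definition~\ref{def:sub}, we have $0\le\kappa_f\le1$ and
\begin{equation}\label{eq:curv}
f_t(v\mid\calS)\ge(1-\kappa_f)f_t(v)\qquad\text{whenever }v\notin\calS.
\end{equation}

\begin{theorem}[Approximation Performance; cf.~\cite{xu2026dog}]
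\label{th:main}
In Problem~\ref{pr:main}, on every network, \alg\ satisfies
\begin{multline}\label{eq:general}
\E\sum_{t=1}^Tf_t(\calA_t)\ge\frac1{1+\kappa_f}\sum_{t=1}^Tf_t(\solopt)\\
-\frac{\kappa_f}{1+\kappa_f}\sum_{i\in\calN}\E\sum_{t=1}^T
\coin_{f_t,i}(\calN_i)-\frac{R}{1+\kappa_f}
\end{multline}
and
\begin{equation}\label{eq:any}
\E\sum_{t=1}^Tf_t(\calA_t)\ge
(1-\kappa_f)\Big(\sum_{t=1}^Tf_t(\solopt)-R\Big),
\end{equation}
where the expectation is over the agents' draws and
\begin{equation}\label{eq:R}
R\triangleq3\sum_{i\in\calN}\sqrt{(|\calV_i|+d_i)\,T\ln|\calV_i|}.
\end{equation}
\end{theorem}

Since $R=\tilde O\big(|\calN|\sqrt{T\max_i(|\calV_i|+d_i)}\big)$, this
contains all three bounds of~\cite{xu2026dog}:
\begin{itemize}
\item \textit{Arbitrary network}: \eqref{eq:general} gives their Theorem~1.
\item \textit{Fully centralized network}: every $\coin$ term is zero,
so~\eqref{eq:general} gives the factor $1/(1+\kappa_f)$ with no penalty.
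\item \textit{Fully decentralized network}: \eqref{eq:any} gives the factor
$1-\kappa_f$, which in fact holds on every network.
\end{itemize}

\section{Comparison with Earlier Proofs}\label{sec:comparison}

We list the steps that the present proof removes. The shortest earlier route
we know joins the submodular chain of~\cite{xu2026dog} to the regret
analysis of~\cite{gyorgy2021}, so we compare with that route as well as with
the original one through~\cite{thune2019}.
\begin{itemize}
\item \textit{Drift lemmas}: The analysis in~\cite{thune2019} normalizes the
up-to-date weights by their own sum. It must then bound the resulting
distribution from above and below in terms of $p_t$, which takes two lemmas
and a cap on the learning rate. Our inequality $q_t\le p_t$ needs only that
weights decrease, a fact also exploited in~\cite{gyorgy2021}.
\item \textit{Look-ahead learner and correlations}: The analysis
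in~\cite{gyorgy2021} uses a regret theorem for a second learner, a bound on
the ratio of the two learners' probabilities, and the conditional
independence of actions drawn at different steps. Here the delay is handled
by the single deterministic line~\eqref{eq:delay}. Probability enters only
through first and second moments of one draw, as it does without delay.
\item \textit{Submodular chain}: The proof in~\cite{xu2026dog} expands
$f_t(\solopt\cup\calA_t)$ in two orders, compares ratios of marginal gains,
and treats the decentralized case separately. These steps are replaced
by~\eqref{eq:cancel}--\eqref{eq:own}. We use 2nd-order submodularity in
essentially the same way as~\cite{xu2026dog}.
\end{itemize}

\begin{remark}[Two Points in the Original Proof]
The shorter proof also avoids two difficulties in~\cite{xu2026dog}. First,
that proof applies~\eqref{eq:curv} with $v=a_{i,t}$ and
$\calS\supseteq\solopt$, although the left side is zero when
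$a_{i,t}\in\solopt$. Second, the imported theorem of~\cite{thune2019}
concerns losses fixed in advance and a capped learning rate. In \alg\ there
is no cap, and an agent's losses depend on neighbors who may react to its
past actions. Lemmas~\ref{lem:regret} and~\ref{lem:step} cover these
situations with no extra step.
\end{remark}

\section{Conclusion}

We proved the approximation guarantee of \alg\ from the definitions. The
potential that pays for learning also pays for the delay, and subtracting a
modular function accounts for the curvature.

\myParagraph{Future work}
The delay argument uses that no weight ever increases. It would be useful to
have an analogue for weight-sharing learners, which lack this property but
can follow a changing optimum.

\appendices
\section{Proof of Theorem~\ref{th:main}}

We bound each agent's regret, prove a one-step inequality for the team, and
sum.

\begin{lemma}[Regret of One Agent]\label{lem:regret}
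Fix $i\in\calN$ and $o\in\calV_i$, and write $K=|\calV_i|$, $d=d_i$, and
$\rho=\sqrt{(K+d)T\ln K}$. Then
\[
\E\sum_{t=1}^T\big[r_{i,t}(o)-r_{i,t}(a_{i,t})\big]\le3\rho.
\]
\end{lemma}

\begin{proof}
The claim is trivial for $K=1$, so assume $\eta=\eta_i>0$. Define
\[
q_t\triangleq w_{t-1}/W_{t-d-1},\qquad\Phi_t\triangleq\ln(K/W_t).
\]
The weights $w_t$ never increase. Hence $0\le q_t\le p_t$
by~\eqref{eq:rule}, and $\Phi_t$ is non-decreasing, with $\Phi_t=0$ for
$t\le0$. With functions of vectors taken entrywise,
\begin{align}
\Phi_t-\Phi_{t-1}
&\ge\frac{W_{t-1}-W_t}{W_{t-d-1}}
=\ip{q_t}{1-e^{-\eta\hat\ell_t}}\nonumber\\
&\ge\eta\ip{q_t}{\hat\ell_t}-\tfrac{\eta^2}{2}\ip{p_t}{\hat\ell_t^{\,2}},
\label{eq:learn}\\
\Phi_{t-1}-\Phi_{t-d-1}
&\ge1-\frac{W_{t-1}}{W_{t-d-1}}\ge\ip{p_t-q_t}{\ell_t},
\label{eq:delay}
\end{align}
where both chains start from $-\ln x\ge1-x$; \eqref{eq:learn} then uses
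$W_{t-1}\le W_{t-d-1}$, $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, and $q_t\le p_t$;
and \eqref{eq:delay} holds since its middle term is the sum of the entries
of $p_t-q_t\ge0$, and $\ell_t\le1$.

Condition on all actions before step $t$ and on the other agents' actions at
step $t$. This fixes $p_t$, $q_t$, and $\ell_t$, while $a_{i,t}$ still has
law $p_t$. So $\hat\ell_t$ has conditional mean $\ell_t$, the term
$\ip{p_t}{\hat\ell_t^{\,2}}$ has conditional mean $\sum_a\ell_t(a)^2\le K$,
and $\ell_t(a_{i,t})$ has conditional mean $\ip{p_t}{\ell_t}$.

Summed over $t\in[T]$, the left side of~\eqref{eq:learn} telescopes to
$\Phi_T$, and that of~\eqref{eq:delay} to
$\sum_{s=T-d}^{T-1}\Phi_s\le d\,\Phi_T$. Divide~\eqref{eq:learn} by $\eta$,
add~\eqref{eq:delay}, sum, and take expectations. The terms in $q_t$ cancel,
leaving
\[
L\triangleq\E\sum_{t=1}^T\ell_t(a_{i,t})
\le\Big(\frac1\eta+d\Big)\E\,\Phi_T+\frac{\eta KT}2.
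\]
Let $L_o\triangleq\E\sum_t\ell_t(o)\le T$, so that the regret to be bounded
is $L-L_o$. From $W_T\ge w_T(o)$ we get $\E\,\Phi_T\le\ln K+\eta L_o$, and
therefore
\[
L-L_o\le\frac{\ln K}\eta+\eta(K+d)T+d\ln K=2\rho+d\ln K.
\]
Finally, $L-L_o\le T$ as well, and
$\min\{T,d\ln K\}\le\sqrt{Td\ln K}\le\rho$.
\end{proof}

For a joint action $\calO=\{o_i\}_{i\in\calN}$, let
$G_t(\calO)\triangleq\sum_ir_{i,t}(o_i)$ be the sum of its local rewards.

\begin{lemma}[One Step of the Team]\label{lem:step}
For every $t$ and all joint actions $\calA_t$ and $\calO$,
\begin{align}
\max\{0,f_t(\calO)-G_t(\calO)\}
&\le f_t(\calA_t)-(1-\kappa_f)G_t(\calA_t),\label{eq:step1}\\
G_t(\calA_t)&\le f_t(\calA_t)+\sum_i\coin_{f_t,i}(\calN_i).
\label{eq:step2}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $t$, write $\calS_i\triangleq\{a_j\}_{j\in\calN_i}$, and let
\[
h(\calS)\triangleq f(\calS)-(1-\kappa_f)\sum_{v\in\calS}f(v).
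\]
For $v\notin\calS$ we have
$h(v\mid\calS)=f(v\mid\calS)-(1-\kappa_f)f(v)$, which is nonnegative
by~\eqref{eq:curv} and non-increasing in $\calS$. For $v\in\calS$ we have
$h(v\mid\calS)=0$. So $h$ satisfies Definition~\ref{def:sub}. Thus
$h(\calA)\ge0$, and
\begin{align}
f(\calO)-G(\calO)&=h(\calO)-\sum_ih(o_i\mid\calS_i)\label{eq:cancel}\\
&\le h(\calA)\label{eq:basic}\\
&\le f(\calA)-(1-\kappa_f)G(\calA),\label{eq:own}
\end{align}
where \eqref{eq:cancel} holds since $o_i\notin\calS_i$, so the terms
$(1-\kappa_f)f(o_i)$ cancel; \eqref{eq:basic} holds since
$h(\calO)\le h(\calA\cup\calO)$ and, as the $o_i$ are added to
$\calA\supseteq\calS_i$ one at a time, each gains at most
$h(o_i\mid\calS_i)$; and \eqref{eq:own} holds since
$f(a_i)\ge f(a_i\mid\calS_i)$. This proves~\eqref{eq:step1}.

Next, apply Definition~\ref{def:second} to $v=a_i$ and the disjoint sets
$\calS_i$, $\{a_j\}_{j\in\calN_i^c}$, and $\emptyset$, and then use
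submodularity:
\begin{align*}
f(a_i\mid\calS_i)-\coin_{f,i}(\calN_i)
&\le f(a_i\mid\calA\setminus\{a_i\})\\
&\le f(a_i\mid\{a_1,\dots,a_{i-1}\}).
\end{align*}
The right sides sum over $i$ to $f(\calA)$, which proves~\eqref{eq:step2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $F^\star=\sum_tf_t(\solopt)$, and let $F$, $G$, and $C$ be the
expectations of $\sum_tf_t(\calA_t)$, $\sum_tG_t(\calA_t)$, and
$\sum_{t,i}\coin_{f_t,i}(\calN_i)$. Since $\solopt$ is not random,
Lemma~\ref{lem:regret} applies to each of its actions and gives
$\E\sum_tG_t(\solopt)\le G+R$. Summing Lemma~\ref{lem:step} over $t$ with
$\calO=\solopt$ and taking expectations then gives
\begin{gather}
F^\star-R\le F+\kappa_fG,\label{eq:master}\\
G\le F+C,\qquad(1-\kappa_f)G\le F.\label{eq:G}
\end{gather}
The first bound of~\eqref{eq:G} turns~\eqref{eq:master} into
$F^\star-R\le(1+\kappa_f)F+\kappa_fC$, which is~\eqref{eq:general}. The
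second turns it into
$(1-\kappa_f)(F^\star-R)\le(1-\kappa_f)F+\kappa_fF=F$, which
is~\eqref{eq:any}.
\end{proof}

\end{document}
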